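\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NT}{\mathcal{N}}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A Sense of Direction Is Worth at Most a Factor $\sqrt e$\\ in a Symmetric One-Dimensional Foraging Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forager that reads only the strength of a signal learns how far away its food is, but not on which side. How much food does the missing bit cost? We answer this question in the model of Agarwala, Chiel and Thomas, where a freely moving creature measures its exact distance to a randomly walking source. We allow any symmetric step distribution on the line, or on a ring much longer than the longest step, and any food profile that decreases to zero with distance. The benchmark is the best long-run yield of a creature that also senses direction. We prove that
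\begin{enumerate}
\item Distance alone secures the fraction $1/\sqrt e\approx0.607$ of the benchmark. For every food profile, this is the largest fraction that can be guaranteed over all symmetric step distributions.
\item If the steps are also unimodal, with probability $x$ of moving to each side, the sharp fraction is $e^{-x}$. It is secured by jumping the measured distance alternately left and right.
\item For the nearest-neighbor steps of the original model, the sharp fraction over all mobilities and profiles is $7/9$. When food is obtained only on contact, we find an optimal strategy for these steps at every mobility.
\end{enumerate}
The constant $1/\sqrt e$ comes from a sharp bound on how long the creature can remain mistaken about the side. Information maximization guarantees no positive fraction of the benchmark.
\end{abstract}

\section{Introduction}

\subsection{Distance without direction}

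Some animals compare two sensors to find the direction of an odor, and perform worse when left with one \cite{Louis,Rajan}. An animal with a single sensor must infer direction by moving and measuring again. If the source moves too, the inference has to be repeated indefinitely, using the same movements on which the animal depends for feeding.

Agarwala, Chiel and Thomas \cite{ACT} introduced a model that isolates this conflict. Their Distance-Certain creature knows how far it is from a wandering source, so all of its uncertainty concerns a choice between two mirror-image sites. If it lands on the last location of the source, which is often the best place to feed, it cannot tell which way the source goes next. They compared three strategies for a nearest-neighbor source and showed that the best informed need not be the best fed.

We ask instead what the ambiguity itself costs. \emph{By what factor could a sense of direction raise the yield of a creature that already makes the best use of distance?} The factor is at most two, since one of two sites always has probability at least one half. We show that its supremum over symmetric random walks on the line is $\sqrt e$, whatever the food profile.

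\subsection{Earlier work}

Infotaxis \cite{VVS} has been compared with numerically optimized search for a fixed source by Loisy and Eloy \cite{LE}, and for a moving source by Carbone and colleagues \cite{Carbone}. Their sensory models are more realistic than ours, and their comparisons concern particular environments.

In control theory the same system is called the integrator with magnitude measurements. Noisy versions have been treated by approximating the posterior distribution \cite{Alspach}. The closest rigorous work we know is that of Kjellqvist \cite{Kj}, who studies worst-case disturbances with quadratic cost and constructs a suboptimal controller with $\ell_2$-gain below four. He also notes that alternating the sign of the feedback brings an undisturbed system to rest. The alternating rule (\ref{eq:alt}) below is therefore known. What is new is its sharp guarantee against a random source, its extension to arbitrary symmetric steps, and the matching bounds on all other strategies. We know of no earlier improvement on the factor two. Theorem \ref{thm:nn} also answers, for contact feeding, the closing question of \cite{ACT} about a globally optimal strategy.

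\subsection{The Model}

We work on $\Z$. Appendix \ref{app:ring} transfers the theorems to the ring $\Z_N$ of \cite{ACT} when the steps are bounded by $R$ and $N>12R$ is even.

The source moves by $S_{t+1}=S_t+X_{t+1}$, from any initial distribution. The steps are independent, with a probability mass function (PMF) $P$ that is \emph{symmetric}: $P(k)=P(-k)$. The \emph{mobility} is $x=\sum_{k\ge1}P(k)\in(0,1/2]$. We call $P$ \emph{unimodal} if $P(0)\ge P(1)\ge\cdots$. The walk of \cite{ACT} is $P_x$, with $P_x(\pm1)=x$ and $P_x(0)=1-2x$.

At time $t$ the creature is at $C_t$. It observes $D_t=|S_t-C_t|$, receives food $\lambda_{D_t}$, and chooses any site as $C_{t+1}$. A \emph{food profile} is a sequence $\lambda_0\ge\lambda_1\ge\cdots$ with $\lambda_0>0$ and $\lambda_d\to0$. A \emph{strategy} may use $P$, $\lambda$, the whole history of observations, and private randomness. Its \emph{yield} is
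\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\lambda_{D_t},
\]
and $g$ denotes the supremum of the yields of all strategies.

Landing at offset $u$ from $S_t$ brings expected food
\[
m(u)=\sum_kP(k)\lambda_{|k+u|}.
\]
This even function tends to zero, so it attains its maximum $M>0$. A creature that senses direction knows $S_t$, and its best yield is exactly $M$. We call $g/M$ the \emph{share} obtainable from distance alone.

\subsection{Strategies}

The three algorithms of \cite{ACT} are designed for $P_x$. \emph{Infomax} lands one site away from the last location of the source, and so never loses track of it. \emph{Max-Likelihood} lands on that location when it is known. Otherwise it lands between the two candidate sites if they are two apart, and on one of them if they are farther apart. \emph{Hybrid} lands on a known location, and spends one move resolving any ambiguity that results.

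We study a different family. Fix an offset $c\ge0$, let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs, and let $Q$ be the symmetric PMF of $X_t-\varepsilon_tc$. The \emph{Zigzag} creature keeps a heading $\sigma_t=\pm1$, with $\sigma_0=1$. It guesses that the source is at $G_t=C_t+\sigma_tD_t$ and follows the rule
\begin{equation}\label{eq:zig}
C_{t+1}=G_t+\varepsilon_{t+1}c,\qquad
\sigma_{t+1}=\begin{cases}
-\sigma_t&\text{if }Q(D_{t+1}+2D_t)\le Q(D_{t+1}-2D_t),\\
\sigma_t&\text{otherwise.}\end{cases}
\end{equation}
If $c=0$ and $P$ is unimodal, or $P=P_x$, the heading reverses at every step. The rule then becomes
\begin{equation}\label{eq:alt}
C_{t+1}=C_t+(-1)^tD_t.
\end{equation}
This rule needs one bit of memory and no knowledge of $P$ or $\lambda$.

\section{Results}

\subsection{Coarse Graining: Error States}

The analysis in \cite{ACT} groups the creature's posterior distributions into finitely many information states. Zigzag does not stay among the equal-weight posteriors used there, even for $P_x$. Suppose the candidates are two apart with weights $a$ and $b$. Landing on the first and reading distance one produces weights in the ratio $(a+b):a$. Repeated readings therefore give the Fibonacci ratios $1:1$, $2:1$, $3:2$, $5:3$, and so on.

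We coarse grain instead by a quantity hidden from the creature, its \emph{error}
\[
V_t=\tfrac12|S_t-G_t|.
\]
The error is $0$ if the guess is right and $D_t$ if it is wrong.

\begin{lem}\label{lem:chain}
Under Zigzag, $V_t$ is a Markov chain. From $v\ge0$ it moves to $z\ge1$ with probability
\begin{equation}\label{eq:K}
K(v,z)=\min\{Q(z-2v),\,Q(z+2v)\},
\end{equation}
and it moves to $0$ with the remaining probability.
\end{lem}

The proof is in Appendix \ref{app:chain}. Put $\tau=\sum_{z\ge1}Q(z)\le1/2$, and let $H(v)$ be the mean number of steps from $v$ until the next visit to $0$. Since $\sum_{z\ge1}K(v,z)\le\tau$, we have
\begin{equation}\label{eq:H}
H(v)=1+\sum_{z\ge1}K(v,z)H(z),\qquad 1\le H(v)\le2.
\end{equation}
The long-run frequency of correct guesses is $1/H(0)$.

\subsection{How Long a Mistake Lasts}

\begin{thm}\label{thm:error}
\begin{enumerate}
\item[(a)] For every symmetric PMF $Q$ on $\Z$, $H(0)\le e^{\tau}$.
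\item[(b)] For every symmetric $P$, Zigzag with $c=0$ maximizes the long-run frequency of the event $C_{t+1}=S_t$ over all strategies. The maximum is $1/H(0)\ge e^{-x}$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices \ref{app:key} and \ref{app:upper}. The following picture suggests why an exponential appears. Suppose step lengths are spread over very many orders of magnitude. A wrong guess is exposed by the next measurement, unless the source hides it with a step much longer than its previous one. A run of $n$ mistakes then requires $n$ steps, each in the unlucky direction and each longer than the last. This has probability about $\tau^n/n!$, and these terms sum to $e^\tau$.

The bound cannot be proved term by term. If $Q(z)=\tau(1-r)r^{z-1}$ for $z\ge1$ and $r\to1$, the probability of $n$ successive mistakes tends to $\tau^n/3^{n-1}$, which exceeds $\tau^n/n!$ for $n\ge5$. The reason is that a step of comparable length can nearly cancel a large error, leaving a small one that is easy to hide. The proof shows that steps of comparable length remove more probability from short runs than they add to long ones.

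\subsection{The Value of Direction}

\begin{thm}\label{thm:main}
Fix any food profile.
\begin{enumerate}
\item[(a)] For every symmetric $P$, Zigzag with an offset $c$ that maximizes $m$ has yield at least $e^{-1/2}M$.
\item[(b)] If $P$ is symmetric and unimodal with mobility $x$, the rule (\ref{eq:alt}) has yield at least $e^{-x}M$.
\item[(c)] For every $x\in(0,1/2)$ and $\epsilon>0$ there is a symmetric, unimodal, finitely supported $P$ of mobility $x$ for which no strategy has yield above $(e^{-x}+\epsilon)M$.
\end{enumerate}
In particular, the infimum of $g/M$ over symmetric $P$ is $1/\sqrt e$.
\end{thm}

Parts (a) and (b) follow from Theorem \ref{thm:error}(a). After a correct guess the expected food is $m(c)=M$, and food is never negative. The yield is therefore at least $M/H(0)\ge e^{-\tau}M$. If $P$ is unimodal, we may take $c=0$, so that $\tau=x$. Indeed, $\lambda_{|k|}$ is a nonnegative combination of indicators of intervals $[-r,r]$, and among its translates such an interval has the most $P$-mass when centered. Part (c) is proved in Appendix \ref{app:sharp}. Letting $x\to1/2$ gives the last assertion.

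A creature that never gives up certainty has no such guarantee. Fix $x<1/2$ and let the nonzero steps be uniform on $\{\pm1,\ldots,\pm R\}$. Landing fewer than $R$ sites from $S_t$ makes the reading $D_{t+1}=1$ ambiguous with positive probability. Permanent certainty therefore limits the yield to
\[
m(R)\le(1-2x)\lambda_R+\frac xR\sum_{d=0}^{2R}\lambda_d.
\]
This tends to zero as $R\to\infty$, while $M\ge(1-2x)\lambda_0$.

\subsection{Strategies Compared}

We now return to the source $P_x$. Table \ref{tab} gives the yields. The first three rows follow from the stationary distributions in \cite{ACT}. For Zigzag with $c=0$, Equation \ref{eq:K} gives $K(0,1)=x$ and $K(1,\cdot)=0$. Thus the creature lands on $S_t$ with frequency $1/(1+x)$, and two sites away otherwise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{lcc}\hline
Algorithm&Any profile&Contact feeding\\ \hline
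Infomax&$m(1)$&$x$\\
Max-Likelihood&$\dfrac{2m(0)+2m(1)+xm(4)}{4+x}$&$\dfrac{2(1-x)}{4+x}$\\
Hybrid&$\dfrac{m(0)+xm(1)+xm(3)}{1+2x}$&$\dfrac{(1-x)^2}{1+2x}$\\
Zigzag&$\dfrac{m(0)+xm(2)}{1+x}$&$\dfrac{1-2x}{1+x}$\\ \hline
\end{tabular}
\caption{Yields against $P_x$. Contact feeding is the profile $\lambda=(1,0,0,\ldots)$, called the delta function profile in \cite{ACT}.}\label{tab}
\end{table}

\begin{thm}\label{thm:nn}
Let $P=P_x$ with $0<x\le1/2$.
\begin{enumerate}
\item[(a)] For contact feeding, the optimal yield over all strategies is
\[
g=\max\Big\{\frac{1-2x}{1+x},\ \frac{2(1-x)}{4+x},\ x\Big\}.
\]
It is attained by the rule (\ref{eq:alt}) for $x\le2/7$, by Max-Likelihood for $2/7\le x\le\sqrt{11}-3$, and by Infomax for $x\ge\sqrt{11}-3\approx0.317$.
\item[(b)] For every food profile, $g\ge\frac79M$. Equality holds for contact feeding at $x=2/7$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:nn}. Both thresholds lie inside the range $1/4<x<1/3$ studied in \cite{ACT}. For contact feeding and $x<2/7$, the one-bit rule strictly outperforms all three earlier algorithms. At $x=1/4$, for example, it yields $2/5$, against $3/8$ for the best of them. The Hybrid, which leads those three at low mobility, is never optimal for this profile.

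\section{Discussion and Conclusions}

\subsection{Summary \& Conclusions}

For a symmetric source on the line, adding direction to an exact sense of distance raises the best yield by less than $65\%$. For a nearest-neighbor source it raises it by less than $29\%$. Within the model, these figures bound what a second sensor can be worth.

They also limit the value of inference. Against unimodal sources of a given mobility, a creature with unlimited memory and full knowledge of the environment has the same worst-case share as one that merely alternates left and right. Max-Likelihood and Infomax can do better in particular environments, as Theorem \ref{thm:nn} shows.

\subsection{Limitations of the Model}

We assume exact measurements and free movement. Zigzag has the best possible guarantee, but it does not maximize food in every environment.

The geometry also matters. Take contact feeding on a ring with $N$ even. Let the source rest with probability $\epsilon$ and otherwise jump to a uniformly random site. A measurement has only $N/2+1$ outcomes, so any guess made after a jump is right with probability at most $1/2+1/N$. Hence
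\[
g\le\epsilon(\epsilon+1/2+1/N)+1/N,\qquad M\ge\epsilon.
\]
Letting $N\to\infty$ and then $\epsilon\to0$ shows that the factor two is sharp when steps can span the ring. In $\Z^2$ with lattice distance, let the jumps be uniform on a square of side $2L+1$. There are at most $4L+1$ outcomes for $(2L+1)^2$ sites, and the same argument shows that direction can be worth an arbitrarily large factor.

\subsection{Relation to Prophet Inequalities and Persistence}

Theorem \ref{thm:main} has the form of a prophet inequality \cite{KS}: it compares a decision maker with a better informed one, uniformly over distributions. Here the extra information concerns the present state, not the future.

For unimodal $Q$, Equation \ref{eq:K} is the transition law of $V_{t+1}=\max\{0,\xi_{t+1}-2V_t\}$, where the $\xi_t$ are independent with PMF $Q$. This is a relative of the alternating Lindley recursion of queueing theory \cite{Vlasiou}. Its return time is the first time that the sequence $Y_{t+1}=-2Y_t+\xi_{t+1}$, started at zero, is again nonpositive. Alsmeyer, Bostan, Raschel and Simon \cite{ABRS} give exact persistence probabilities for such sequences with uniform innovations, and a duality for continuous ones. Our results add the sharp bound $e^\tau$ on the mean of this time, over all symmetric unimodal integer innovations.

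\subsection{Future Directions}

Symmetry of the steps is what makes the error a Markov chain. For general step distributions on the line, we know only that the worst-case share lies between $1/2$ and $1/\sqrt e$. It also remains open how the share degrades under the Poisson measurement noise of Model I in \cite{ACT}.

\appendix

\section{Summary of Notation}

\begin{tabular}{ll}\hline
$S_t$, $C_t$, $D_t$&Source location, creature location, and their distance.\\
$P$, $x$&Step PMF and its mass on the positive integers.\\
$Q$, $\tau$&The same, with the random offset included.\\
$m(u)$, $M$&Expected food at offset $u$, and its maximum.\\
$g$&Best yield from distance alone.\\
$\sigma_t$, $G_t$, $V_t$&Heading, guess and error of Zigzag.\\
$K$, $H$&Error transition probabilities, and mean time to reach error zero.\\
$\delta_t$&Posterior probability of the less likely candidate site.\\ \hline
\end{tabular}

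\section{The Error Chain}\label{app:chain}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Condition on everything up to time $t$, including the path of the source, and suppose $V_t=v$. Whether the guess is right or wrong, $S_t-G_t=-2\sigma_tv$. Hence
\[
S_{t+1}-C_{t+1}=-2\sigma_tv+\xi,
\]
where $\xi=X_{t+1}-\varepsilon_{t+1}c$ has PMF $Q$. Fix $z\ge1$, and let $\sigma'$ be the heading that (\ref{eq:zig}) selects on reading $z$. Then $V_{t+1}=z$ exactly when $S_{t+1}-C_{t+1}=-\sigma'z$. By symmetry of $Q$, this has probability $Q(z+2v)$ if $\sigma'=-\sigma_t$, and $Q(z-2v)$ if $\sigma'=\sigma_t$. If $v=0$ the two agree. If $v>0$, then $v=D_t$ and (\ref{eq:zig}) selects the smaller.
\end{proof}

\section{The Mean Return Time}\label{app:key}

We prove Theorem \ref{thm:error}(a), and may assume $\tau>0$. Let $T(s)=\sum_{z>s}Q(z)$ for $s\ge0$. List the positive steps from longest to shortest by the nonincreasing function $\ell:(0,\tau)\to\{1,2,\ldots\}$ that equals $z$ on an interval of length $Q(z)$. Up to an endpoint, $\{\ell>s\}=(0,T(s))$. Also $T(\ell(\alpha))\le\alpha$. All integration variables range over $(0,\tau)$, and $|\cdot|$ of a set denotes its length or area.

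We compare $H$ with the trial function
\[
h(v)=e^{T(3v/2)}=1+\int_{\ell(\beta)>3v/2}e^\beta\,d\beta,\qquad v\ge1.
\]
Its failure to solve (\ref{eq:H}) is measured by
\[
\Delta(v)=1+\sum_{z\ge1}K(v,z)h(z)-h(v).
\]
Pairs of steps of comparable length are recorded by
\[
\NT=\{(\alpha,\beta):\alpha<\beta,\ \ell(\alpha)\le\tfrac32\ell(\beta)\},\qquad
\Gamma=\iint_{\NT}e^\alpha\,d\alpha\,d\beta.
\]
For fixed $\beta$, the set $\{\alpha:\ell(\alpha)>\frac32\ell(\beta)\}$ is $(0,\beta)$ with the section of $\NT$ removed. Therefore
\begin{equation}\label{eq:slack}
\sum_{z\ge1}Q(z)h(z)=\int h(\ell(\beta))\,d\beta=e^\tau-1-\Gamma.
\end{equation}
We will show that the saving $\Gamma$ pays for $\Delta$.

\begin{lem}\label{lem:defect}
For $v\ge1$, let $\eta(v)=\sum_{5v/2\le y<3v}\min\{Q(y),Q(4v-y)\}$. Then
\begin{equation}\label{eq:defect}
\Delta(v)\le\iint_{\NT\cap\{\ell(\beta)\ge5v/2\}}e^\beta\,d\alpha\,d\beta
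+\eta(v)\int_{3v/4<\ell(\beta)\le3v/2}e^\beta\,d\beta.
\end{equation}
\end{lem}

\begin{proof}
For $y>2v$ we have $K(v,y-2v)=\min\{Q(y),Q(4v-y)\}$. On $\{\ell>2v\}$ define
\[
\theta(\alpha)=K(v,\ell(\alpha)-2v)/Q(\ell(\alpha))\in[0,1].
\]
Let $A=\{\ell\ge5v/2\}$, an initial interval of $(0,\tau)$, and let $B=\{3v/2<\ell<5v/2\}$, the interval that follows it. Then $\Delta(v)=I_1+I_2-\int_Be^\beta d\beta$, where
\[
I_1=\int_{2v<\ell(\alpha)<5v/2}\theta(\alpha)h(\ell(\alpha)-2v)\,d\alpha,\qquad
I_2=\int_A\big[\theta(\alpha)h(\ell(\alpha)-2v)-e^\alpha\big]d\alpha.
\]
As $y$ ranges over $(2v,5v/2)$, its mirror image $4v-y$ ranges over $(3v/2,2v)$. A minimum is at most an average, and $h\le e^\tau$, so $I_1\le e^\tau|B|/2$.

The integrand of $I_2$ is at most $\theta(\alpha)[h(\ell(\alpha)-2v)-e^\alpha]$. Using $e^\alpha=1+\int_0^\alpha e^\beta d\beta$, we see that $I_2$ is at most the integral of $\theta(\alpha)e^\beta$ over the pairs with
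\begin{equation}\label{eq:pairs}
\alpha\in A,\qquad\beta>\alpha,\qquad\ell(\alpha)<\tfrac23\ell(\beta)+2v.
\end{equation}
There are three cases.
\begin{enumerate}
\item If $\beta\in A$, then $2v\le\frac45\ell(\beta)$, so $\ell(\alpha)<\frac{22}{15}\ell(\beta)$ and $(\alpha,\beta)\in\NT$. These pairs contribute at most the first term of (\ref{eq:defect}).
\item If $\ell(\beta)\le3v/2$, then (\ref{eq:pairs}) forces $\ell(\alpha)<3v$ and $\ell(\beta)>3v/4$. These pairs contribute at most the second term.
\item The pairs with $\beta\in B$ contribute at most $|A|\int_Be^\beta d\beta$.
\end{enumerate}
The terms not covered by (\ref{eq:defect}) thus total at most
\[
\tfrac12e^\tau|B|-(1-|A|)\int_Be^\beta d\beta\le|B|\Big(\tfrac12e^\tau-(1-|A|)e^{|A|}\Big).
\]
This is nonpositive, because $(1-s)e^s$ decreases for $s\ge0$ and $|A|\le\tau\le1/2$.
\end{proof}

\begin{lem}\label{lem:two}
We have $\Delta(v)\le2e^\tau\Gamma$ for every $v\ge1$, and $\sum_{v\ge1}Q(v)\Delta(v)\le\Gamma/2$.
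\end{lem}

\begin{proof}
Fix $v$, and let $p_1,p_2,p_3$ be the $Q$-masses of $(3v/4,v]$, $(v,3v/2]$ and $[5v/2,3v)$. Within each interval all ratios are at most $3/2$, so the $i$th interval contributes a triangle of area $p_i^2/2$ to $\NT$. Put $n_+=|\NT\cap\{\ell(\beta)\ge5v/2\}|$ and $n_-=|\NT|-n_+$. Then $n_+\ge p_3^2/2$ and $n_-\ge(p_1^2+p_2^2)/2$. Since $\eta(v)\le p_3$,
\[
\eta(v)(p_1+p_2)\le\tfrac12p_3^2+p_1^2+p_2^2\le n_++2n_-.
\]
Lemma \ref{lem:defect} now gives $\Delta(v)\le2e^\tau|\NT|\le2e^\tau\Gamma$.

For the second claim, put $v=\ell(\gamma)$ in (\ref{eq:defect}) and integrate over $\gamma$. In the first term, $\ell(\beta)\ge\frac52\ell(\gamma)$ forces $\gamma>\beta$. That term therefore integrates to at most $\iint_\NT(\tau-\beta)e^\beta$.

In the definition of $\eta(v)$, the points $y$ and $4v-y$ lie in disjoint subsets of $(v,\infty)$. Hence $\eta(v)\le T(v)/2$, and $\eta(\ell(\gamma))\le\gamma/2$. The second term thus integrates to at most the integral of $\frac12\gamma e^\beta$ over
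\[
\tfrac34\ell(\gamma)<\ell(\beta)\le\tfrac32\ell(\gamma).
\]
Each such pair, written in increasing order, belongs to $\NT$. After renaming the variables, the pairs with $\gamma<\beta$ contribute at most $\iint_\NT\frac12\alpha e^\beta$. Those with $\gamma>\beta$ contribute at most $\iint_\NT\frac12\beta e^\alpha\le\iint_\NT\frac12\beta e^\beta$. Adding the three bounds and using $\tau\le1/2$,
\[
\sum_{v\ge1}Q(v)\Delta(v)\le\iint_\NT\Big(\tau-\frac{\beta-\alpha}2\Big)e^\beta
\le\frac12\iint_\NT\big(1-(\beta-\alpha)\big)e^{\beta-\alpha}\,e^\alpha\le\frac\Gamma2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}(a)]
For $z\ge1$, let $\nu(z)$ be the expected number of visits to $z$ between successive visits to $0$. Then
\[
\nu(z)=Q(z)+\sum_{v\ge1}\nu(v)K(v,z),\qquad\sum_{z\ge1}\nu(z)=H(0)-1\le1.
\]
Multiply the first identity by the bounded function $h(z)$ and sum. By (\ref{eq:slack}) and the definition of $\Delta$,
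\[
H(0)-1=e^\tau-1-\Gamma+\sum_{v\ge1}\nu(v)\Delta(v).
\]
Let $\rho=H(0)-1-\tau$, the total mass of the nonnegative measure $\nu-Q$ on $\{1,2,\ldots\}$, and let $\rho_0=e^\tau-1-\tau$. Apply the second bound of Lemma \ref{lem:two} to $Q$ and the first to $\nu-Q$. This gives $\rho\le\rho_0-\Gamma/2+2e^\tau\Gamma\rho$, or equivalently
\begin{equation}\label{eq:last}
(\rho-\rho_0)(1-2e^\tau\Gamma)\le\Gamma\big(2e^\tau\rho_0-\tfrac12\big).
\end{equation}
Since $\tau\le1/2$,
\[
2e^\tau\rho_0\le2\sqrt e\,(\sqrt e-\tfrac32)<0.491,
\]
so the right side of (\ref{eq:last}) is nonpositive. Moreover $\Gamma\le\iint_{\alpha<\beta}e^\alpha=\rho_0$, so $1-2e^\tau\Gamma>0$. Hence $\rho\le\rho_0$, that is, $H(0)\le e^\tau$.
\end{proof}

\section{Bounds on All Strategies}\label{app:upper}

Given the history of an arbitrary strategy, including its random choices, the source is at one of the \emph{candidates} $C_t\pm D_t$. Let $a$ and $b$ be their posterior probabilities, and let $\delta_t=\min\{a,b\}$. When $D_t=0$ we take two coincident candidates with $a=1$ and $b=0$. Write $\E_t$ and $\Prob_t$ for conditioning on the history and on the choice of $C_{t+1}$.

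For a bounded function $w\ge0$, define
\[
\Psi_t=\delta_t\,w(D_t),\qquad J(u)=\sum_{z\ge1}w(z)\min\{P(z-u),P(z+u)\}.
\]

\begin{lem}\label{lem:doubt}
If the candidates of weights $a$ and $b$ are at $C_{t+1}+u$ and $C_{t+1}+u'$, then $\E_t\Psi_{t+1}\ge aJ(u)+bJ(u')$.
\end{lem}

\begin{proof}
For $z\ge1$, the quantity $\E_t[\delta_{t+1}\mathbf 1\{D_{t+1}=z\}]$ is the smaller of the two probabilities $\Prob_t(S_{t+1}-C_{t+1}=\pm z)$. These are $aP(z-u)+bP(z-u')$ and $aP(z+u)+bP(z+u')$. The minimum of the sums is at least the sum of the minima. Multiply by $w(z)$ and sum over $z$.
\end{proof}

We use the standard telescoping argument of average-reward dynamic programming \cite{Puterman}. If a reward $r_t$ satisfies $r_t+\Psi_t-\E_t\Psi_{t+1}\le k$ for every history and every move, then its long-run expected average is at most $k$ under every strategy.

\subsection{Landing on the Source's Last Location}

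\begin{proof}[Proof of Theorem \ref{thm:error}(b)]
Take $Q=P$ and $w=H$. By (\ref{eq:H}), $J(\pm2v)=H(v)-1$. We claim that
\[
H(0)\,\Prob_t(C_{t+1}=S_t)+\Psi_t-\E_t\Psi_{t+1}\le1.
\]
If the creature lands on neither candidate, the claim follows from $\delta_t\le1/2$ and $H\le2$. If it lands on a candidate, say of weight $a$, then Lemma \ref{lem:doubt} gives
\[
\E_t\Psi_{t+1}\ge aH(0)+bH(D_t)-1\ge aH(0)+\Psi_t-1,
\]
which is the claim. So no strategy exceeds the frequency $1/H(0)$ attained by Zigzag. The bound $e^{-x}$ is part (a).
\end{proof}

\subsection{Sources with Many Scales}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Normalize $\lambda_0=1$. Fix $\zeta>0$ and an integer $L_0\ge1$ with $\lambda_d\le\zeta$ for $d>L_0$. For integers $n\ge1$ and $L\ge5$, put $L_j=L_0L^j$ and define
\[
P(0)=1-2x,\qquad P(z)=\frac xn\sum_{j=1}^n\frac{\mathbf 1\{|z|\le L_j\}}{L_j}\quad(z\ne0).
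\]
This PMF has mobility $x$, and $P(z)\le1/(2L_0L)$ for $z\ne0$. It is therefore unimodal for large $L$. Also $M\ge1-2x$, and
\begin{equation}\label{eq:close}
m(u)\le(1-2x)\mathbf 1\{|u|\le L_0\}+\zeta+2/L.
\end{equation}

Let $q=1+x/n$ and $W=q^n<2$. Set $w(z)=q^{n-j}$ for $L_{j-1}<z\le L_j$ and $1\le j\le n$, and set $w=0$ elsewhere. Suppose $0\le i\le n$ and $|u|\le3L_i$. For each $j$ with $i<j\le n$, at least $(1-4/L)L_j$ integers $z$ satisfy $L_{j-1}<z\le L_j-|u|$. For these, both $P(z\pm u)$ are at least $x/(nL_j)$. Hence
\begin{equation}\label{eq:J}
J(u)\ge\Big(1-\frac4L\Big)\frac xn\sum_{j=i+1}^nq^{n-j}\ge q^{n-i}-1-\frac4L.
\end{equation}
We claim that for every history and move,
\begin{equation}\label{eq:claim}
W\,\Prob_t(|S_t-C_{t+1}|\le L_0)+\Psi_t-\E_t\Psi_{t+1}\le1+4/L.
\end{equation}
Call a candidate \emph{close} if it is within $L_0$ of $C_{t+1}$.
\begin{enumerate}
\item If neither is close, the left side is at most $\Psi_t\le W/2<1$.
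\item If both are close, then $D_t\le L_0$ and $\Psi_t=0$. Lemma \ref{lem:doubt} and (\ref{eq:J}) with $i=0$ give $\E_t\Psi_{t+1}\ge W-1-4/L$.
\item Suppose only one is close, say that of weight $a$. The other has $|u'|\le2D_t+L_0$, and so $J(u')\ge w(D_t)-1-4/L$. This is trivial if $w(D_t)=0$, and otherwise it is (\ref{eq:J}) for the $i$ with $L_{i-1}<D_t\le L_i$. Thus
\[
\E_t\Psi_{t+1}\ge aW+bw(D_t)-1-4/L\ge aW+\Psi_t-1-4/L.
\]
\end{enumerate}
This proves (\ref{eq:claim}). Combining it with (\ref{eq:close}),
\[
\frac gM\le\frac{1+4/L}{(1+x/n)^n}+\frac{\zeta+2/L}{1-2x}.
\]
The right side is below $e^{-x}+\epsilon$ when $\zeta$ is small and $n$ and $L$ are large.
\end{proof}

\section{Nearest-Neighbor Sources}\label{app:nn}

Throughout this appendix $y=1-2x$.

\begin{proof}[Proof of Theorem \ref{thm:nn}(a)]
Let $g_0$ be the stated maximum. It is attained by an algorithm in Table \ref{tab}, and comparing its three entries gives the two thresholds. It remains to show that $g\le g_0$.

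Here $m(0)=y$, $m(\pm1)=x$, and $m$ vanishes elsewhere. Let $\omega=\max\{0,(y-g_0)/x\}$. Since $g_0\ge y/(1+x)$, we have $\omega\le g_0$. Take $w(1)=\omega$ and $w(d)=g_0$ for $d\ne1$. Then $J(0)=x\omega$, and so $m(u)-J(u)\le g_0$ for every $u$. We show that
\[
F=\E_t\lambda_{D_{t+1}}+\Psi_t-\E_t\Psi_{t+1}\le g_0.
\]
Suppose first that $D_t=0$, or that a candidate, say of weight $b$, is at least two sites from $C_{t+1}$. Lemma \ref{lem:doubt} gives $F\le ag_0+\delta_tg_0\le g_0$.

Otherwise $D_t=1$ and the creature lands between the candidates. Its expected food is $x$. The source is then at relative positions $-2,-1,1,2$ with probabilities $xa,ya,yb,xb$, up to reflection. Hence $\E_t\Psi_{t+1}=\delta_t(y\omega+xg_0)$, and
\[
F=x+\delta_t\,x(2\omega-g_0).
\]
If $2\omega\le g_0$, then $F\le x\le g_0$. If not, then $x\omega=y-g_0$, and $\delta_t\le1/2$ gives $F\le1-x-g_0-xg_0/2$. This is at most $g_0$, because $g_0\ge2(1-x)/(4+x)$.
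\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nn}(b)]
The function $m$ is nonincreasing on $u\ge1$. If $M=m(1)$, Infomax attains $M$. So assume $M=m(0)=y\lambda_0+2x\lambda_1$, and suppose that Zigzag and Max-Likelihood both yield less than $\frac79M$. Substituting $m(2)\ge x\lambda_1$, $m(1)\ge x\lambda_0+y\lambda_1$ and $m(4)\ge0$ in Table \ref{tab} gives, respectively,
\begin{align*}
x(4-5x)\lambda_1&<(7x-2)y\lambda_0,\\
(7x-2)(2x+5)\lambda_0&<(14x^2+56x-18)\lambda_1\le9(7x-2)\lambda_1.
\end{align*}
The first inequality forces $x>2/7$. The second then gives $\lambda_1>\frac59\lambda_0$. Since $x(4-5x)>3/7$, the first now implies $(7x-2)(1-2x)>5/21$. But the maximum of this quadratic is $9/56<5/21$, a contradiction.

For contact feeding at $x=2/7$, part (a) gives $g=1/3$, while $M=3/7$.
\end{proof}

\section{From the Line to the Ring}\label{app:ring}

Let the steps be bounded by $R$, and let $N>12R$ be even. We check that Theorems \ref{thm:error}--\ref{thm:nn} hold on $\Z_N$, provided each named algorithm begins with one move that locates the source.

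\emph{Locating the source.} Let the two candidates be at ring distance $d$. If $d\le N/2-2R$, land $R$ sites from one of them, on the side away from the other. All possible next positions then lie on one half of the ring, as seen from the creature. If $d>N/2-2R$, land $R$ sites from one of them, toward the other. The possible distances are then in $[0,2R]$ on one side and in $[d-2R,d]$ on the other, and these intervals are disjoint. In both cases the next reading determines the position.

\emph{Lower bounds.} On both the line and the ring, no offset beyond $R$ is better than $R$. So $M$ is unchanged, and we may take $c\le R$. Starting from zero, the error never exceeds $2R$, by (\ref{eq:K}). The displacement is thus at most $6R<N/2$, and Zigzag evolves exactly as on the line. The other algorithms in Table \ref{tab} have $R=1$ and displacement at most five.

\emph{Upper bounds.} Only $z\le R$ contributes to $J$. For any integer representatives of $u$ and $u'$, the ring probabilities in Lemma \ref{lem:doubt} are at least those on the line, so the lemma remains valid. The only new feature is that the candidates also approach one another when $D_t$ is near $N/2$. Treat $D_t=N/2$ like $D_t=0$. In Appendix \ref{app:sharp}, two close candidates may now have $D_t\ge N/2-L_0$, but $w$ vanishes there as well. In Appendix \ref{app:nn}, put $w(N/2-1)=\omega$ and treat this distance like $D_t=1$. The proofs are otherwise unchanged.

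\end{document}
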